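# Label Tree Reductions with Linear and Near-Optimal Hamming Regret for Sparse Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label trees reduce classification with $m$ labels to binary problems, only a few of which are consulted per example. The Hamming regret bound of Jasinska and Dembczyński (2015) for probabilistic trees contains a square root and counts each node once for every label below it. We give a label tree whose Hamming regret is bounded linearly in the 0/1 regrets of its nodes, each counted once. We then determine the best constant in a bound of this kind.

Suppose that examples have at most $s$ labels on average, $1\le s\le m/2$, and that no node classifier is worse than the constant answer 0. For every $\varepsilon\in(0,1]$, a second reduction, whose search can merge rejected sets of labels, has Hamming regret at most $(2+\varepsilon)\frac sm\,r$. Here $r$ is the weighted average regret of the binary classifiers. The reduction uses $O(\varepsilon^{-4}s\log(m/s))$ classifiers per example in expectation, in both training and testing. For integer $s$, no reduction that sees instances only through binary classifiers can improve the factor $2s/m$, and no consistent one can improve the order of the number of calls.

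## 1. Introduction

In extreme multi-label classification the number of labels $m$ is very large, while the average number $s$ of labels per example is small. Binary relevance (BR) trains one classifier per label. Its Hamming regret equals the average regret of these classifiers, but every example is processed $m$ times. Label trees avoid this cost by discarding whole groups of labels with a single decision.

Jasinska and Dembczyński (2015) showed that such trees can be consistent. Their main theorem concerns probabilistic trees (PT), which have a probability estimator $q_j$ in each node $j$. It states that

$$
\mathrm{reg}_H(\mathrm{PT},P)\le\sqrt{2\,\mathrm{reg}_{\log}(q,P_T)},\qquad
\mathrm{reg}_{\log}(q,P_T)=\frac1m\sum_{i=1}^m\sum_{j\in\mathrm{Path}(i)}\mathrm{reg}_{\log}(q_j,P_j),
\tag{1}
$$

where $P_j$ is the binary distribution induced in node $j$. They point out two limitations: upper nodes are counted many times, and the logistic loss brings a square root. Their second algorithm, BR-trees, has a linear bound, but it uses every training example in all $2m-1$ nodes.

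In this paper we remove both limitations while keeping the cost of training and testing logarithmic in $m$. Our first algorithm, *count trees*, changes only the way in which the nodes of a label tree are trained. Its regret bound is linear, counts each node once, and holds for all distributions and all node classifiers. The second algorithm, *split-merge trees*, also changes the search. It satisfies

$$
\mathrm{reg}_H\le(2+\varepsilon)\frac sm\,r,\qquad
\mathrm{reg}_H\le(2+\varepsilon)\frac sm\sqrt{2r_{\log}},
$$

where $r$ and $r_{\log}$ are weighted averages of the 0/1 and logistic regrets of the nodes. These two inequalities need the average number of labels to be at most $s$. They also need either that no node classifier is worse than the constant 0, or that $r\le(\varepsilon/20)^2$. The cost bounds need assumptions of the same kind.

For integer $s\le m/2$ we prove that the factor $2s/m$ is optimal in both inequalities, among reductions that see an instance only through their node classifiers. We also show that PT needs a factor of at least $2s/\sqrt m$ in the second inequality. The gain therefore cannot be obtained from a better analysis of PT.

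The closest results are the later analyses of PT by Wydmuch et al. (2018) and Jasinska-Kobus et al. (2020). They cover more losses and performance measures, and they discount a node by the probability that its parent is active. They still add square roots of node regrets along paths. Busa-Fekete et al. (2019) bound the computational cost of PT. Compressed sensing (Hsu et al., 2009) needs few regressors, but its bound has an additive term unless the vector of conditional label probabilities is sparse. Bloom filters (Cissé et al., 2013) and group testing (Ubaru & Mazumdar, 2017) have guarantees in terms of classifier errors rather than regrets. Mao et al. (2024) and Mohri and Zhong (2026) bound the regret of surrogate losses defined on the whole label vector. We are not aware of an earlier reduction for Hamming loss with both a linear regret bound and logarithmic training cost.

We use several known ideas. Error-correcting tournaments (Beygelzimer et al., 2009) achieve a constant regret ratio in logarithmic time for multi-class problems, and we adopt their definition of average regret. Thresholding counts in a binary tree is a standard way to find frequent items (Cormode & Muthukrishnan, 2005), and label counts also underlie the pick-all-labels reduction (Menon et al., 2019). Zhuo et al. (2020) train each node on the instances that the search brings to it. Our update rule and its potential argument come from Winnow (Littlestone, 1988) and from search with wrong answers (Rivest et al., 1980; Emamjomeh-Zadeh et al., 2016; Teo & Scarlett, 2021).

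Section 2 states the problem and Section 3 defines label trees and general reductions. Sections 4 and 5 present the two algorithms, Section 6 gives the lower bounds, and Section 7 concludes. The proofs of the theorems are in the appendix.

## 2. Problem statement

Examples $(\boldsymbol x,\boldsymbol y)\in\mathcal X\times\{0,1\}^m$ are drawn from a distribution $P$. Let $\eta_i(\boldsymbol x)=P(y_i=1\mid\boldsymbol x)$ and $a_+=\max(a,0)$. Throughout, $1\le s\le m/2$. We call $P$ *$s$-sparse* if $\mathbb E\|\boldsymbol y\|_1\le s$. This restricts only the average, so single examples may have many labels and all $\eta_i(\boldsymbol x)$ may be positive.

The Hamming loss is $\frac1m\sum_i[\![y_i\ne\hat y_i]\!]$. The regret of a classifier is its expected loss minus the smallest possible expected loss. For Hamming loss it is the expectation over $\boldsymbol x$ of

$$
\mathrm{reg}_H(\boldsymbol h,P\mid\boldsymbol x)=\frac1m\sum_{i:\,\hat y_i=0}(2\eta_i-1)_++\frac1m\sum_{i:\,\hat y_i=1}(1-2\eta_i)_+ ,
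\tag{2}
$$

where $\hat{\boldsymbol y}=\boldsymbol h(\boldsymbol x)$. For a randomized classifier we also average over its randomness.

We describe a weighted binary problem $j$ by a bounded *signed weight* $g_j(\boldsymbol x,\boldsymbol y)$. An example gets the target $[\![g_j>0]\!]$ and the weight $|g_j|$, and it is dropped if $g_j=0$. Let $W_j=\mathbb E|g_j|$. Reweighting $P$ by $|g_j|/W_j$ gives an ordinary binary distribution $P_j$ (Zadrozny et al., 2003). Problems with $W_j=0$ are assigned zero regret.

The weighted error of a classifier $h_j:\mathcal X\to\{0,1\}$ is $\mathbb E(g_j)_+-\mathbb E[h_jg_j]$. With $\bar g_j(\boldsymbol x)=\mathbb E[g_j\mid\boldsymbol x]$, it follows that

$$
W_j\,\mathrm{reg}_{0/1}(h_j,P_j)=\mathbb E\rho_j,\qquad \rho_j(\boldsymbol x)=(\bar g_j(\boldsymbol x))_+-h_j(\boldsymbol x)\bar g_j(\boldsymbol x)\ge0 .
\tag{3}
$$

For a family of such problems, let $W=\sum_jW_j$ and

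$$
r=\sum_j\frac{W_j}{W}\,\mathrm{reg}_{0/1}(h_j,P_j),\qquad
r_{\log}=\sum_j\frac{W_j}{W}\,\mathrm{reg}_{\log}(q_j,P_j),
$$

with both set to zero if $W=0$. These are the regrets on the pooled binary training distribution. They do not change when all weights are rescaled.

The conditional logistic regret of an estimate $q$ of a probability $p$ is the Kullback–Leibler divergence $\mathrm{KL}(p\|q)$. If $[\![q\ge\frac12]\!]$ is a suboptimal decision, then Pinsker's inequality gives $|2p-1|\le2|p-q|\le\sqrt{2\,\mathrm{KL}(p\|q)}$. By Jensen's inequality, the classifiers $h_j=[\![q_j\ge\frac12]\!]$ satisfy

$$
r\le\sqrt{2r_{\log}}.
\tag{4}
$$

We call $h_j$ *safe* if its weighted error is at most that of the constant 0, that is, if $\mathbb E[h_jg_j]\ge0$. By (3), the total violation of safety satisfies

$$
\Delta:=\sum_j\big(-\mathbb E[h_jg_j]\big)_+\le rW .
\tag{5}
$$

On a training sample, safety can always be enforced: we compare the learned classifier with the constant 0 and keep the better one. Our results then apply to the empirical distribution, and in particular they bound the cost of training. For the test distribution, safety is an assumption.

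## 3. Label Tree Classifiers

Let $m=2^k$, and let $T$ be a complete binary tree whose leaves are the labels, numbered from left to right. We write $L(j)$ for the leaves below node $j$, $\mathrm{pa}(j)$ for its parent, and $\mathrm{Path}(i)$ for the $k+1$ nodes from the root to leaf $i$.

A *label tree classifier* has one binary classifier in each node. Prediction starts at the root and visits both children of every visited internal node that answers 1. Label $i$ is predicted if all nodes of $\mathrm{Path}(i)$ answer 1.

For the lower bounds we need a wider class. A *reduction* consists of a finite ordered list of nodes and two rules.

- The signed weight $g_j(\boldsymbol x,\boldsymbol y)$ is a fixed function of $\boldsymbol y$ and of the answers of earlier nodes on $\boldsymbol x$.
- The prediction is computed by a possibly randomized procedure that sees $\boldsymbol x$ only by calling node classifiers.

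The answers are binary, unless we say that they are probability estimates. The rules may depend on $m$ and $s$. A reduction is *consistent* if, on $s$-sparse distributions, $r=0$ implies zero Hamming regret. A constant $c$ for which $\mathrm{reg}_H\le c\,r$ is called a *regret ratio*.

BR is the reduction with $g_i=2y_i-1$, and its regret ratio is 1. PT is a reduction with probability estimates as answers. It uses $g_j=z_{\mathrm{pa}(j)}(2z_j-1)$, where $z_j=\max_{i\in L(j)}y_i$ and $z_{\mathrm{pa}(j)}=1$ for the root. It predicts label $i$ if $\prod_{j\in\mathrm{Path}(i)}q_j(\boldsymbol x)\ge\frac12$.

## 4. Count Trees

A count tree (CT) is a label tree classifier trained from the root down. Let $N_j=\sum_{i\in L(j)}y_i$. Let $a_j(\boldsymbol x)=1$ if all proper ancestors of $j$ answer 1 on $\boldsymbol x$, and $a_j(\boldsymbol x)=0$ otherwise. Node $j$ uses the signed weight

$$
g_j(\boldsymbol x,\boldsymbol y)=a_j(\boldsymbol x)\,(2N_j-1).
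$$

The target is thus the same as in PT. However, examples are routed by the classifiers rather than by their labels, and positive examples are weighted by their label count. The optimal answer is 1 when the expected count exceeds $\frac12$.

**Algorithm 1** Learning of a count tree

```
input: a tree T, a weighted binary learner A, a training set S
S_root = S
for each node j, from the root down do
    run A on {(x, target [N_j > 0], weight |2N_j - 1|) : (x,y) in S_j}
    let h_j be the better of the result and the constant 0 on this set
    give {(x,y) in S_j : h_j(x) = 1} to each child c of j as S_c
return all h_j
```

**Theorem 4.1.** *For any distribution $P$ and any node classifiers,*

$$
\mathrm{reg}_H(\mathrm{CT},P)\le\frac1m\sum_{j\in T}W_j\,\mathrm{reg}_{0/1}(h_j,P_j).
\tag{6}
$$

*If $P$ is $s$-sparse and the classifiers are safe, then a training or test example visits at most $1+4sk$ nodes in expectation, and*

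$$
\mathrm{reg}_H(\mathrm{CT},P)\le\frac{6s(k+1)}m\,r .
\tag{7}
$$

*If in addition $h_j=[\![q_j\ge\frac12]\!]$, then, with the path average of (1) taken over the node distributions of CT,*

$$
\mathrm{reg}_H(\mathrm{CT},P)\le\sqrt{\frac{12s(k+1)}m}\;\sqrt{2\,\mathrm{reg}_{\log}(q,P_T)} .
\tag{8}
$$

Inequality (6) has no square root and charges each node once, with the weight of its own training problem. Inequality (8) has the form of (1) with an additional factor of order $\sqrt{s\log m/m}$. For $m=2^{20}$ and $s=5$ this factor is below $0.035$.

The ratio in (7) still contains the depth of the tree. A label is lost after one wrong answer, although all $k+1$ levels contribute to the training weight. Section 6 shows that every label tree classifier loses a logarithmic factor in this way.

## 5. Split-Merge Trees

A split-merge tree (SMT) lets the search recover from wrong answers. It works in rounds. In each round it partitions the labels into intervals and calls one classifier per interval. Accepted intervals are gradually split, while rejected ones are gradually merged with their neighbors. No label is ever discarded, so SMT is a reduction but not a label tree classifier in the strict sense of Section 3.

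Given $\varepsilon\in(0,1]$, set

$$
\theta=\frac\varepsilon{20},\qquad K=\Big\lceil\frac1\theta\ln\frac{em}s\Big\rceil,\qquad M=\Big\lceil\frac K{\theta^2}\Big\rceil .
$$

The number of rounds is $M$. For a given instance, each label $i$ has a *distance* $d_i\ge0$, initially equal to $K$. The label is *ripe* if $d_i<1$. Its *price* is

$$
u_i=\begin{cases}1,&\text{if $i$ is ripe},\\ e^{-\theta d_i},&\text{otherwise}.\end{cases}
$$

At the start of a round we cut the labels into *blocks* from left to right. If the first uncovered label has price above $\theta$, it forms a block alone. Otherwise the next block is the longest interval that starts at this label and has total price at most $\theta$. In particular, a ripe label always forms its own block, which we also call ripe. The signed weight of a block $B$ is

$$
g_B=\sum_{i\in B}\big(y_i-u_i(1-y_i)\big).
\tag{9}
$$

For a ripe block this is the BR weight $2y_i-1$.

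Blocks are assigned to classifiers through the tree $T$. In every round, each leaf has an *output node* for its ripe block. Each node $v$ of $T$ also has a *routing node* for the non-ripe block whose lowest common ancestor is $v$. Disjoint intervals have different lowest common ancestors, so a node receives at most one block per instance. Its signed weight is (9) for that block, and 0 if there is none. We write $h_{t,B}$ for the classifier that receives $B$ in round $t$.

**Algorithm 2** Prediction with a split-merge tree

```
input: node classifiers, an instance x
draw tau uniformly from {K+1, ..., M};  set d_i = K for all i
for t = 1, ..., tau do
    y_hat = 0;  compute the prices and the blocks
    for each block B do
        if h_{t,B}(x) = 0 then      d_i = d_i + theta for i in B   {reject}
        else if B is not ripe then  d_i = d_i - 1 for i in B       {promote}
        else                        y_hat_i = 1, where B = {i}     {announce}
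return y_hat
```

Learning proceeds through all $M$ rounds, and each training example keeps its own distances. In round $t$ we form the blocks of every example, train the classifiers of this round with the weights (9), and update the distances as in Algorithm 2. As before, a classifier that is worse than the constant 0 is replaced by it.

Two properties explain the bound below. First, a rejection undoes only a fraction $\theta$ of a promotion, so a wrong answer delays a label by about one round. Second, the prices adjust so that the negative weight per round is on average not much larger than the positive weight, which is at most $s$. A round therefore carries a weight of at most about $2s$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$ and let $P$ be $s$-sparse. Suppose that all node classifiers are safe, or that $r\le(\varepsilon/20)^2$. Then*

$$
\mathrm{reg}_H(\mathrm{SMT},P)\le(2+\varepsilon)\frac sm\,r .
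$$

*The expected number of nodes used by a training or test example is at most*

$$
7sM/\theta=O\big(\varepsilon^{-4}s\log(m/s)\big).
$$

*If moreover $h_j=[\![q_j\ge\frac12]\!]$ for all $j$, then*

$$
\mathrm{reg}_H(\mathrm{SMT},P)\le(2+\varepsilon)\frac sm\sqrt{2r_{\log}} .
$$

The regret of SMT is an average over the stopping round $\tau$. Some fixed round therefore gives a deterministic classifier with the same guarantee.

The $m$ distances need not be stored explicitly. If an example produces $C$ blocks in total, its distances are always constant on each of at most $C$ intervals. One scan of these intervals produces the blocks of a round, since the number of equally priced labels that fit into a block is found by a division. Given the sorted list of positive labels, the weights (9) are computed in the same scan. Besides the classifier calls, an example thus needs $O(M(C+\|\boldsymbol y\|_1))$ arithmetic and word operations. The model has at most $(3m-1)M$ classifiers.

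Some assumption on the classifiers is necessary for a ratio below 1. Take a consistent reduction and a distribution in which an instance $\boldsymbol x_1$ has probability $s/m$ and carries all labels, while another instance carries none. Optimal node classifiers make the reduction predict all labels at $\boldsymbol x_1$. Now keep these classifiers, but let the distribution be concentrated on $(\boldsymbol x_1,\boldsymbol 0)$. The Hamming regret is then 1, while $r\le1$.

## 6. Lower Bounds

The next theorem shows that Theorem 5.1 cannot be improved, apart from the term $\varepsilon$ in the ratio and the factor depending on $\varepsilon$ in the cost.

**Theorem 6.1.** *Let $s$ be an integer with $1\le s\le m/2$, and consider any reduction as defined in Section 3.*

*(a) For every $\xi\in(0,\frac12]$ there are an $s$-sparse distribution and safe classifiers with $r\le\xi$ and $\mathrm{reg}_H\ge\frac{2s}m\xi$.*

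*(b) Let the answers be probability estimates. Suppose that, for some $r_0>0$, the bound $\mathrm{reg}_H\le c\sqrt{2r_{\log}}$ holds for all $s$-sparse distributions and all estimators with $r_{\log}\le r_0$. Then $c\ge2s/m$.*

*(c) If the reduction is consistent, there are an $s$-sparse distribution and optimal node classifiers for which prediction makes at least $s\log_2(m/s)$ calls in expectation.*

*(d) If the reduction is a label tree classifier on $T$, and $\mathrm{reg}_H\le c\,r$ holds for all $s$-sparse distributions and all safe classifiers, then $c\ge\frac sm\log_2(m/s)$.*

By part (a) and Theorem 5.1, the infimum of the regret ratios achievable with $s$-sparse distributions and safe classifiers is exactly $2s/m$. Part (d) shows that, for $s\le\sqrt m$, count trees are optimal among label tree classifiers up to a constant factor.

We finally compare with PT, measuring its node regrets in the same way.

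**Proposition 6.2.** *Suppose that, for some $r_0>0$, the bound $\mathrm{reg}_H(\mathrm{PT},P)\le c\sqrt{2r_{\log}}$ holds for all $s$-sparse $P$ and all estimators with $r_{\log}\le r_0$. Then $c\ge2s/\sqrt m$.*

By (4) and Theorem 5.1, SMT satisfies such a bound with $c=(2+\varepsilon)s/m$. This is smaller than the best constant for PT by a factor of at least $2\sqrt m/(2+\varepsilon)$.

## 7. Conclusions

A label tree can have a linear Hamming regret bound in which every node is counted once. For $s$-sparse distributions and safe classifiers, its expected training and test costs are also logarithmic in $m$. Under the same assumptions, a search that merges rejected labels brings the regret ratio arbitrarily close to the optimal value $2s/m$, with the optimal order of classifier calls.

As with any comparison of reductions, the algorithms induce different binary problems, and our theorems do not say which of these are easier for a given learner. We have not run experiments, and we have not optimized the large constants in the cost of split-merge trees. The best dependence of that cost on $\varepsilon$ remains open.

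## References

Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. In *ALT*, 2009.

Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

Cissé, M., Usunier, N., Artières, T., and Gallinari, P. Robust Bloom filters for large multilabel classification tasks. In *NIPS*, 2013.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

Emamjomeh-Zadeh, E., Kempe, D., and Singhal, V. Deterministic and probabilistic binary search in graphs. In *STOC*, 2016.

Hsu, D., Kakade, S., Langford, J., and Zhang, T. Multi-label prediction via compressed sensing. In *NIPS*, 2009.

Jasinska, K. and Dembczyński, K. Consistent label tree classifiers for extreme multi-label classification. 2015.

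Jasinska-Kobus, K., Wydmuch, M., Dembczyński, K., Kuznetsov, M., and Busa-Fekete, R. Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.

Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Mao, A., Mohri, M., and Zhong, Y. Multi-label learning with stronger consistency guarantees. arXiv:2407.13746, 2024.

Menon, A. K., Rawat, A. S., Reddi, S., and Kumar, S. Multilabel reductions: what is my loss optimising? In *NeurIPS*, 2019.

Mohri, M. and Zhong, Y. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.

Rivest, R. L., Meyer, A. R., Kleitman, D. J., Winklmann, K., and Spencer, J. Coping with errors in binary search procedures. *JCSS*, 20(3), 1980.

Teo, B. and Scarlett, J. Noisy adaptive group testing via noisy binary search. arXiv:2106.12193, 2021.

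Ubaru, S. and Mazumdar, A. Multilabel classification with group testing and codes. In *ICML*, 2017.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In *NeurIPS*, 2018.

Zadrozny, B., Langford, J., and Abe, N. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., and Gai, K. Learning optimal tree models under beam search. In *ICML*, 2020.

## A. Proof of Theorem 4.1

Fix $\boldsymbol x$. The sets $L(j)$, taken over the visited nodes $j$ that answer 0, partition the labels that are not predicted. For such a node,

$$
\sum_{i\in L(j)}(2\eta_i-1)_+\le\Big(2\sum_{i\in L(j)}\eta_i-1\Big)_+=\rho_j .
$$

Indeed, if the left side has a positive term, then it subtracts 1 at least once from a sum of at most $2\sum_{i\in L(j)}\eta_i$. A predicted label $i$ is a visited leaf that answers 1, and for this leaf $\rho_i=(1-2\eta_i)_+$. No node has been used twice, so (2) gives

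$$
m\,\mathrm{reg}_H(\mathrm{CT},P\mid\boldsymbol x)\le\sum_j\rho_j .
$$

Taking expectations and using (3) proves (6).

Next, $a_jh_j=2a_jh_jN_j-h_jg_j\le2N_j-h_jg_j$. Safety therefore implies $\mathbb E[a_jh_j]\le2\,\mathbb EN_j$. On each level the counts $N_j$ sum to $\|\boldsymbol y\|_1$, and there are $k$ levels of internal nodes. Hence the expected number of visited nodes is

$$
\sum_j\mathbb Ea_j=1+2\sum_{j\text{ internal}}\mathbb E[a_jh_j]\le1+4sk .
$$

Since $|g_j|\le2N_j+a_j$, we get $W\le2s(k+1)+1+4sk\le6s(k+1)$. The right side of (6) equals $rW/m$, which proves (7).

Finally, $W_j\le2|L(j)|$, and node $j$ lies on exactly $|L(j)|$ paths. Thus $Wr_{\log}\le2m\,\mathrm{reg}_{\log}(q,P_T)$. By (6) and (4),

$$
\mathrm{reg}_H(\mathrm{CT},P)\le\frac Wm\sqrt{2r_{\log}}\le\sqrt{\frac{2W}m}\,\sqrt{2\,\mathrm{reg}_{\log}(q,P_T)} ,
$$

and (8) follows from the bound on $W$. ∎

## B. Proof of Theorem 5.1

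We run all $M$ rounds. In each round, every label is rejected, promoted or announced. Let $n_i^0$, $n_i^+$ and $n_i^*$ be the numbers of rounds in which label $i$ has these outcomes. A label is promoted only when $d_i\ge1$, so distances remain nonnegative. The final distance is $K-n_i^++\theta n_i^0$, and therefore

$$
n_i^+\le K+\theta n_i^0 .
\tag{10}
$$

**Lemma B.1.** *For any distribution and any node classifiers,*

$$
\mathrm{reg}_H(\mathrm{SMT},P)\le\frac{rW}{(1-\theta)^2Mm}.
$$

*Proof.* Fix $\boldsymbol x$. We first show that every block $B$ satisfies

$$
(\bar g_B)_+\ge(1-\theta)\sum_{i\in B}(2\eta_i-1)_+ .
\tag{11}
$$

Let $H=\{i\in B:\eta_i>\frac12\}$. If $H$ is empty, there is nothing to prove. If $B=H=\{i\}$, then $\bar g_B=\eta_i-u_i(1-\eta_i)\ge2\eta_i-1$, because $u_i\le1$. In the remaining case $B$ has at least two labels, so its total price is at most $\theta$. Then

$$
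\bar g_B\ge\sum_{i\in H}\eta_i-\theta\ge\sum_{i\in H}(\eta_i-\theta)\ge(1-\theta)\sum_{i\in H}(2\eta_i-1).
$$

The last step uses $\eta-\theta-(1-\theta)(2\eta-1)=(1-\eta)(1-2\theta)\ge0$. This proves (11).

A node that rejects $B$ has $\rho_j=(\bar g_B)_+$. A node that announces $i$ has $\rho_j=(1-2\eta_i)_+$. Summing over nodes gives

$$
\sum_j\rho_j\ge(1-\theta)\sum_in_i^0(2\eta_i-1)_++\sum_in_i^*(1-2\eta_i)_+ .
\tag{12}
$$

At the start of round $t\le K$, every distance is at least $K-t+1\ge1$. Thus nothing is announced in the first $K$ rounds. The number of rounds $t>K$ in which $i$ is not announced is therefore $n_i^0+n_i^+-K$. By (10), this is at most $(1+\theta)n_i^0$.

Let $\boldsymbol h^{(t)}$ be the classifier that predicts the labels announced in round $t$. By (2) and (12),

$$
\begin{aligned}
m\sum_{t=K+1}^M\mathrm{reg}_H(\boldsymbol h^{(t)},P\mid\boldsymbol x)
&\le(1+\theta)\sum_in_i^0(2\eta_i-1)_++\sum_in_i^*(1-2\eta_i)_+\\
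&\le\frac{1+\theta}{1-\theta}\sum_j\rho_j .
\end{aligned}
$$

Now take expectations, use $\sum_j\mathbb E\rho_j=rW$, and divide by $m(M-K)\ge m(1-\theta^2)M$. ∎

It remains to bound the total weight $W$. Fix $(\boldsymbol x,\boldsymbol y)$, and let $u_{t,i}$ be the price of label $i$ at the start of round $t$. Define

$$
Z=M\|\boldsymbol y\|_1+\sum_{t=1}^M\sum_{i:\,y_i=0}u_{t,i}.
$$

The blocks of each round partition the labels, and prices are at most 1. Hence

$$
\sum_j|g_j|\le Z,\qquad \sum_{t=1}^M\sum_{i=1}^mu_{t,i}\le Z .
\tag{13}
$$

**Lemma B.2.** *For any $s$-sparse distribution and any node classifiers,*

$$
\mathbb EZ\le(2+6\theta)sM+2\Delta/\theta .
$$

*Proof.* Consider first the pairs $(t,i)$ with $y_i=1$. Let $A_0$, $A_+$ and $A_*$ count those in which $i$ is rejected, promoted and announced, respectively. For the pairs with $y_i=0$, let $I_0$, $I_+$ and $I_*$ be the corresponding sums of prices $u_{t,i}$. Then

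$$
A_0+A_++A_*=M\|\boldsymbol y\|_1,\qquad Z=M\|\boldsymbol y\|_1+I_0+I_++I_* .
$$

By (9), the sum of $h_jg_j$ over the routing nodes is $A_+-I_+$, and the sum over the output nodes is $A_*-I_*$. Split the sum in (5) accordingly as $\Delta=\Delta_++\Delta_*$. This gives

$$
\mathbb EI_+\le\mathbb EA_++\Delta_+,\qquad \mathbb EI_*\le\mathbb EA_*+\Delta_* .
\tag{14}
$$

Summing (10) over the positive labels gives

$$
A_+\le K\|\boldsymbol y\|_1+\theta A_0 .
\tag{15}
$$

To bound $I_0$, we use the potential $\Phi=\sum_{i:\,y_i=0}e^{-\theta d_i}$. Initially $\Phi\le me^{-\theta K}\le s\le\theta Ks$, since $\theta K\ge1$. A label with $y_i=0$ changes $\Phi$ as follows.

- An announcement leaves $\Phi$ unchanged.
- A promoted label is not ripe, so $u_i=e^{-\theta d_i}$. The potential grows by $(e^\theta-1)u_i\le\theta e^\theta u_i$.
- Every label, ripe or not, satisfies $e^{-\theta d_i}\ge e^{-\theta}u_i$. A rejection therefore lowers the potential by $(1-e^{-\theta^2})e^{-\theta d_i}\ge\theta^2e^{-\theta^2}e^{-\theta}u_i\ge\theta^2e^{-2\theta}u_i$.

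The final potential is nonnegative, so $\theta^2e^{-2\theta}I_0\le\theta Ks+\theta e^\theta I_+$. Hence

$$
I_0\le\frac{e^{3\theta}}\theta\,(Ks+I_+).
$$

Take expectations and apply (14), (15) and $K\le\theta^2M$:

$$
\mathbb EI_0\le\frac{e^{3\theta}}\theta\big(2Ks+\theta\,\mathbb EA_0+\Delta_+\big)\le e^{3\theta}\Big(2\theta sM+\mathbb EA_0+\frac\Delta\theta\Big).
$$

Adding (14) and using $\mathbb E[A_0+A_++A_*]\le sM$, we obtain

$$
\mathbb EZ\le sM+e^{3\theta}(1+2\theta)sM+\frac{\theta+e^{3\theta}}\theta\,\Delta .
$$

For $\theta\le1/20$ we have $e^{3\theta}(1+2\theta)\le e^{5\theta}\le1+6\theta$ and $\theta+e^{3\theta}\le2$. The claim follows. ∎

*Proof of Theorem 5.1.* By (13), $W\le\mathbb EZ$. If the classifiers are safe, then $\Delta=0$. If $r\le\theta^2$, then (5) gives $\Delta\le\theta^2\,\mathbb EZ$. The variable $Z$ is bounded, so in both cases Lemma B.2 yields

$$
W\le\mathbb EZ\le\frac{2+6\theta}{1-2\theta}\,sM\le3sM .
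$$

Since $(1-\theta)^2(1-2\theta)\ge1-4\theta$, Lemma B.1 gives

$$
\mathrm{reg}_H(\mathrm{SMT},P)\le\frac{2+6\theta}{1-4\theta}\cdot\frac sm\,r
=\Big(2+\frac{14\theta}{1-4\theta}\Big)\frac sm\,r\le(2+\varepsilon)\frac sm\,r .
$$

The logistic bound follows from (4).

By construction, any two consecutive blocks have total price above $\theta$. Round $t$ therefore has at most $1+\frac2\theta\sum_iu_{t,i}$ blocks. By (13), the expected number of blocks in all rounds is at most $M+2\,\mathbb EZ/\theta\le7sM/\theta$. Finally, $M=O(\varepsilon^{-3}\log(m/s))$ because $m/s\ge2$. ∎

## C. Proofs for Section 6

We write $\boldsymbol 1_S$ for the indicator vector of a set $S$ of labels. Classifiers are always chosen in the order of the nodes, so that $g_j$ is already determined when $h_j$ is chosen.

*Proof of Theorem 6.1(a).* Let $|S|=2s$. Take two equally likely instances $\boldsymbol x_+$ and $\boldsymbol x_-$. At $\boldsymbol x_\pm$, let $\boldsymbol y=\boldsymbol 1_S$ with probability $\frac12\pm\xi$, and $\boldsymbol y=\boldsymbol 0$ otherwise. Then $\mathbb E\|\boldsymbol y\|_1=s$.

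All classifiers will be constant. If those before node $j$ are constant, then $g_j$ depends only on $\boldsymbol y$. Let $\alpha$ and $\beta$ be its values at $\boldsymbol 0$ and $\boldsymbol 1_S$, and set $h_j\equiv[\![\alpha+\beta>0]\!]$. This classifier is safe, since $\mathbb E[h_jg_j]=(\alpha+\beta)_+/2$.

We have $\bar g_j(\boldsymbol x_\pm)=\frac{\alpha+\beta}2\pm\xi(\beta-\alpha)$. So $\rho_j=0$ at one of the two instances, and $\rho_j\le\xi|\beta-\alpha|$ at the other. Consequently

$$
\mathbb E\rho_j\le\xi\,\frac{|\alpha|+|\beta|}2=\xi W_j,
$$

and $r\le\xi$.

The prediction has the same distribution at both instances. For a label in $S$, either decision costs $2\xi/m$ in (2) at exactly one of them. Hence $\mathrm{reg}_H\ge2s\xi/m$. ∎

*Proof of Theorem 6.1(b).* Let $|S|=2s$ and $0<\xi<\frac12$. Let $P'$ have two equally likely instances. At $\boldsymbol x_0$ we have $\boldsymbol y=\boldsymbol 0$. At $\boldsymbol x_1$ we have $\boldsymbol y=\boldsymbol 1_S$ with probability $\frac12+\xi^2$, and $\boldsymbol y=\boldsymbol 0$ otherwise. This distribution is $s$-sparse. Choose optimal estimators for $P'$. The assumed bound forces zero Hamming regret, so the prediction at $\boldsymbol x_1$ contains $S$ almost surely.

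Keep these estimators. Let $P$ be concentrated on $\boldsymbol x_1$, with $\boldsymbol y=\boldsymbol 1_S$ having probability $\frac12-\xi$ and $\boldsymbol y=\boldsymbol 0$ otherwise. This distribution is also $s$-sparse, and $\mathrm{reg}_H\ge4s\xi/m$.

The two values $g_j(\boldsymbol x_1,\boldsymbol 0)$ and $g_j(\boldsymbol x_1,\boldsymbol 1_S)$ are unchanged. If they do not have opposite signs, then node $j$ either has zero weight or has the same constant target under both distributions. In either case its regret is zero. Otherwise the log-odds of its target at $\boldsymbol x_1$ under the two distributions differ by

$$
\lambda=\ln\frac{1+2\xi^2}{1-2\xi^2}+\ln\frac{1+2\xi}{1-2\xi}=4\xi+O(\xi^2).
$$

As a function of the log-odds, the divergence of two Bernoulli distributions is the Bregman divergence of $v\mapsto\ln(1+e^v)$. The second derivative of this function is at most $\frac14$, so the node has logistic regret at most $\lambda^2/8$. Thus $\sqrt{2r_{\log}}\le\lambda/2$. For small $\xi$ the assumed bound applies and gives $c\ge8s\xi/(m\lambda)$, which tends to $2s/m$ as $\xi\to0$. ∎

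*Proof of Theorem 6.1(c).* Let $\boldsymbol x$ be a uniformly random set of $s$ labels, let $\boldsymbol y$ be its indicator vector, and choose optimal node classifiers. By consistency, for almost every value of its randomness, the prediction procedure returns $\boldsymbol y$ on all instances. For each such value, the sequences of answers it receives form a prefix-free binary code for $\binom ms$ equally likely instances. Their mean length is at least $\log_2\binom ms\ge s\log_2(m/s)$. ∎

*Proof of Theorem 6.1(d).* Let $S$ consist of the first $s$ leaves, and let $\boldsymbol y=\boldsymbol 1_S$ always. The number of nodes $j$ with $S\subseteq L(j)$ is

$$
n=k-\lceil\log_2s\rceil+1\ge\log_2(m/s).
$$

At an instance $\boldsymbol x_0$, let every node answer $[\![g_j>0]\!]$, and put $w=\sum_j|g_j(\boldsymbol x_0,\boldsymbol 1_S)|$. On the distribution concentrated on $\boldsymbol x_0$, these classifiers are safe and $r=0$. The prediction must then be $S$, so all $n$ nodes answer 1 and have positive signed weight. One of them, say $j^*$, has weight at most $w/n$.

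Add an instance $\boldsymbol x_1$ with probability $p\in(0,1)$. There too every node answers $[\![g_j>0]\!]$, except that $j^*$ answers 0. The nodes before $j^*$ give the same answers at both instances, so $j^*$ has the same weight at both.

All classifiers are safe, since $h_jg_j\ge0$ everywhere. Only $j^*$ has positive regret, so $rW\le pw/n$. Also $W\ge(1-p)w$. At $\boldsymbol x_1$ all labels of $S$ are missed, so $\mathrm{reg}_H\ge ps/m$. Hence $c\ge(1-p)ns/m$, and we let $p\to0$. ∎

*Proof of Proposition 6.2.* Let $p=2s/m$ and $0<\xi<\frac12$. With probability $1-p$ the instance is $\boldsymbol x_0$ and has no labels. Otherwise it is $\boldsymbol x_1$, which has all $m$ labels with probability $\frac12-\xi$ and none with probability $\frac12+\xi$. This distribution is $s$-sparse.

Let the root estimate be 0 at $\boldsymbol x_0$ and $\frac12$ at $\boldsymbol x_1$. Let all other nodes estimate 1, which is optimal for them. PT predicts all labels at $\boldsymbol x_1$ and none at $\boldsymbol x_0$, so $\mathrm{reg}_H=2p\xi$.

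Only the root has positive logistic regret, equal to $p\,\mathrm{KL}(\frac12-\xi\,\|\,\frac12)=p(2\xi^2+O(\xi^4))$. The root has weight 1, and the total weight is

$$
W=1+p\big(\tfrac12-\xi\big)(2m-2).
$$

As $\xi\to0$, this tends to $1+p(m-1)\ge pm$. Therefore $\sqrt{2r_{\log}}\le(1+o(1))\,2\xi/\sqrt m$, and the assumed bound gives $c\ge p\sqrt m=2s/\sqrt m$. ∎
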